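# Uniform log log(1/ε) Bounds for Newton–Type Methods for Variational Inequalities under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton methods that solve a variational inequality by linear systems and projections converge fast near a solution, but the region of fast convergence shrinks as the problem approaches degeneracy. We give a method with a complexity bound that is free of this effect. Let the feasible set be defined by $m$ convex inequalities in $\mathbb R^n$. Suppose that the Jacobian of the mapping and the Hessians of the constraints are Lipschitz continuous, that the projection has bounded multipliers, and that the normal map satisfies an error bound. Suppose also that an upper bound $\Theta$ for $m$, $n$ and the constants in these conditions is known. From any point that passes an explicit smallness test, the method reaches residual $\varepsilon$ with $O(nN\log\log(1/\varepsilon))$ Newton steps and $O(N\log\Theta)$ residual-halving steps. The implied constants are absolute, and $N=(3n+2)\min\{2^m,(m+1)^n\}$. If $\Theta$ also bounds the conditioning of the constraint gradients, then $N=m+1$. Solutions need not be isolated. A global version holds when the mapping is pseudomonotone at a solution and the conditions hold on a region determined by the starting point.

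**Key Words.** Variational inequalities, Newton method, error bound, degeneracy, complexity.

**Abbreviated Title:** Uniform Bounds for Newton–type Methods

## 1. Introduction

Let $h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ be convex and twice continuously differentiable, and let

$$S=\{y\in\mathbb R^n\mid h_i(y)\le 0,\ i=1,\dots,m\}$$

be nonempty. Let $F$ be continuously differentiable near $S$. The problem $VI(S,F)$ asks for $x\in S$ with $F(x)^T(y-x)\ge0$ for every $y\in S$. Write $S^*$ for its solution set and $\Pi$ for the Euclidean projection onto $S$. The normal map [16]

$$H(z)=F(\Pi(z))+z-\Pi(z)$$

has the zero set $Z^*=\{x-F(x)\mid x\in S^*\}$, and $\Pi(Z^*)=S^*$.

Each iteration of Josephy's method [11] solves a linearized variational inequality over $S$. Han and Sun [9] replaced this subproblem by a projection and a linear system. Under the constant rank constraint qualification (CRCQ) and nonsingularity of a generalized Jacobian, they proved local superlinear convergence, which is quadratic if $F'$ and the $\nabla^2h_i$ are Lipschitz continuous [9, Theorem 2.1]. They also gave global versions for strongly monotone and pseudomonotone mappings [9, Theorems 3.1 and 4.2].

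These theorems do not say when fast convergence begins, and the smoothness and monotonicity constants do not control their neighborhood of convergence. For $S=[-\tau,\tau]$ and $F(x)=3x$, the Newton iteration of [9] started at $\tau$ alternates between $\tau$ and $-\tau$, however small $\tau$ is. Small multipliers and nearly dependent gradients cause similar difficulties.

Other theories replace the CRCQ by semismoothness [14, 8], or nonsingularity by an error bound [6, 19]; see [4, 17] for recent global and semilocal results. There the onset of fast convergence is governed by a modulus of semismoothness or differentiability. The result closest to ours is due to Charisopoulos and Davis [5, Theorem 2.4]. For sharp functions they need $O(n\log\log(1/\varepsilon))$ generalized gradients, plus a term that depends on a uniform semismoothness estimate. In the example above, either the radius of that estimate tends to zero with $\tau$ or its constant tends to infinity. Methods of Josephy type, for which see [13], avoid this difficulty but keep the constrained subproblem.

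In this paper we prove a bound that is uniform in the problem. We assume Lipschitz continuity of $F'$ and the $\nabla^2h_i$, bounded multipliers, and an error bound, with all constants at most a known number $\Theta\ge\max\{m,n,10\}$. From an explicit neighborhood of the solutions, our method reaches $\|H(z)\|\le\varepsilon$ with at most

$$306\,nN\log_2\log_2(1/\varepsilon)\ \text{ Newton steps}\qquad\text{and}\qquad 650\,N\log_2\Theta\ \text{ halving steps}.$$

Here $N$, defined in (2.2), depends only on $m$ and $n$. The first count is independent of $\Theta$, and the second is independent of $\varepsilon$. Neither involves the size of small slacks or small multipliers. The Slater condition may replace the CRCQ, and no nonsingularity is needed. In general $N$ is exponential. Under a conditioning assumption, which the CRCQ implies for large $\Theta$, we have $N=m+1$.

A Newton step consists of a bounded number of projections, evaluations and $n\times n$ matrix factorizations. A halving step is a mesh search of exponential size in general. It takes polynomially many extragradient iterations if $F$ is pseudomonotone at every solution.

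Bounds obtained by counting the scales present in a solution are known for linear programming [21, 3] and Markov decision problems [24], and that idea guides our proof. For polynomial data, real algebraic geometry gives a uniform $\log\log(1/\varepsilon)$ dependence by other means [15]. We know of no earlier bound of this kind for a method that solves nonlinear variational inequalities by linear systems and projections.

Section 2 shows that a regularized Jacobian of $\Pi$ gives an accurate linear model away from at most $N$ exceptional scales. Section 3 proves the main theorem, and Section 4 gives its global form.

## 2. Local Newton–type steps

Unmarked norms are Euclidean or spectral, $\mathbb B(z,\rho)$ is a closed ball, and $\log$ means $\log_2$. A *multiplier at $z$* is a vector $\lambda\in\mathbb R^m_+$ such that, with $y=\Pi(z)$,

$$z-y=\sum_i\lambda_i\nabla h_i(y),\qquad \lambda_ih_i(y)=0\quad(i=1,\dots,m).\tag{2.1}$$

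Fix a compact convex set $X\subseteq S$, a set $\Omega$ with $\Pi(\Omega)\subseteq X$, and constants $L,\kappa\in[1,\Theta]$, where $\Theta\ge\max\{m,n,10\}$. We use the following assumptions.

**(A1)** On $X$ we have $\|F'\|\le L$, $\|\nabla h_i\|\le\Theta$ and $\|\nabla^2h_i\|\le\Theta$, and $F'$ and the $\nabla^2h_i$ are Lipschitz continuous with constant $\Theta$.

**(A2)** For $z\in\Omega$, the projection is returned with a multiplier that satisfies $\|\lambda\|_1\le\Theta$ and has at most $n$ positive components.

**(A3)** $\operatorname{dist}(z,Z^*)\le\kappa\|H(z)\|$ for $z\in\Omega$.

The next assumption is optional.

**(A4)** If $x\in S^*\cap X$ and $C\subseteq\{i\mid h_i(x)\ge-1/\Theta\}$, then the nonzero singular values of the matrix with rows $\nabla h_i(x)^T$, $i\in C$, are at least $1/\Theta$.

Put

$$N=\begin{cases}m+1,&\text{if (A4) holds},\\ (3n+2)\min\{2^m,(m+1)^n\},&\text{otherwise}.\end{cases}\tag{2.2}$$

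Since $\Pi$ and $I-\Pi$ are nonexpansive, (A1) gives

$$\|H(z)-H(z')\|\le2L\|z-z'\|\quad\text{whenever }\Pi(z),\Pi(z')\in X.\tag{2.3}$$

**Remark 2.1.** Let $\Omega$ be bounded. By Carathéodory's theorem, a multiplier can be chosen with its support on linearly independent gradients. If $h_i(\hat x)\le-\gamma<0$ for all $i$, then multipliers exist and convexity gives $\gamma\|\lambda\|_1\le\|z-y\|\,\|y-\hat x\|$. Thus the Slater condition yields (A2).

If instead the CRCQ holds on $X$, then multipliers exist [10]. The least nonzero singular value of each family of gradients active at a point is bounded away from zero near that point. By compactness, (A2) and (A4) hold for large $\Theta$. Assumption (A4) also holds for large $\Theta$ whenever $S^*\cap X$ is finite.

The hypotheses of [9, Theorem 2.1] imply (A3) near $z^*=x^*-F(x^*)$. Indeed, the expansion of $\Pi$ used there [18, Lemma 2.3] gives $H(z)=W(z)(z-z^*)+o(\|z-z^*\|)$ with $W(z)^{-1}$ bounded.

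Let $z\in\Omega$ have projection $y$ and multiplier $\lambda$. For parameters $\Delta,M>0$ define

$$J=\{i\mid\lambda_i>0\},\qquad U=\{i\mid h_i(y)\ge-\Delta/M^4\}\supseteq J,$$

$$B=I+\sum_i\lambda_i\nabla^2h_i(y),\qquad Q=\frac1{M^4\Delta^2}\sum_{i\in J}\nabla h_i(y)\nabla h_i(y)^T+M^4\sum_{i\in U}\nabla h_i(y)\nabla h_i(y)^T,$$

$$P(z,\Delta,M)=(B+Q)^{-1}.\tag{2.4}$$

This matrix is symmetric with eigenvalues in $(0,1]$. It replaces the generalized Jacobian of [18]. The penalty form is borrowed from stabilized SQP [22], and the threshold in $U$ from active set identification [7].

**Theorem 2.1** *Suppose that (A1) and (A2) hold, and let $z^*\in Z^*\cap\Omega$. There is a set $\Gamma$ of at most $N$ positive numbers, containing $1$, with the following property. If $M\ge\Theta^6$, $0<\Delta\le M$ and*

$$\Gamma\cap[\Delta/M^5,\ M^5\Delta]=\emptyset,\tag{2.5}$$

*then every $z\in\Omega$ with $\|z-z^*\|\le\Delta$ satisfies*

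$$\|\Pi(z)-\Pi(z^*)-P(z,\Delta,M)(z-z^*)\|\le\Delta/M.\tag{2.6}$$

**Proof.** Put $y^*=\Pi(z^*)$, $v^*=z^*-y^*$, $a_i=\nabla h_i(y^*)$ and $b_i=-h_i(y^*)\ge0$. Let $\lambda^*$ be the multiplier at $z^*$. For an index set $C$, let $A_C$ have the rows $a_i^T$, $i\in C$.

*The set $\Gamma$.* Under (A4), let $\Gamma$ consist of $1$ and the nonzero numbers among the $b_i$ and $\lambda_i^*$. By complementarity, $|\Gamma|\le m+1$.

Otherwise, fix for each $C$ with $|C|\le n$ a singular value decomposition $A_C=\sum_{j=1}^{q}\sigma_jf_jg_j^T$ with $\sigma_1\ge\dots\ge\sigma_q>0$. For $0\le l\le q$ put

$$\alpha_l=\Big\|\sum_{j\le l}\sigma_j^{-1}(f_j^Tb_C)g_j\Big\|,\qquad \beta_l=\Big\|v^*-\sum_{j\le l}(g_j^Tv^*)g_j\Big\|.$$

Let $\Gamma$ consist of $1$, the nonzero $b_i$, and the nonzero $\sigma_j,\alpha_l,\beta_l$ of all these sets. There are at most $\min\{2^m,(m+1)^n\}$ sets $C$, and each contributes at most $3n+1$ numbers. Hence $|\Gamma|\le N$.

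Put $t=\Delta/M^5$. Condition (2.5) says that

$$s\in\Gamma\cup\{0\}\ \text{ and }\ s\le M^5\Delta\quad\Longrightarrow\quad s<t.\tag{2.7}$$

As $1\in\Gamma$ and $t<1$, it follows that $M^5\Delta<1$, and so $\Delta^2<t$. We must bound the left side of (2.6) by $M^4t$.

*An error formula.* Write $P=P(z,\Delta,M)$, $y=\Pi(z)$, $v=z-y$, $d=z-z^*$ and $e=y-y^*$. Then $\|e\|\le\Delta$ and $\|v-v^*\|\le\Delta$. Let $\tilde A_C$ have the rows $\nabla h_i(y)^T$, $i\in C$. By (A1), $\|\tilde A_C\|\le\Theta^2$ and $\|\tilde A_C-A_C\|\le\Theta^2\Delta$. From (2.1),

$$d=Be+w+\xi,\qquad w=A_J^T\lambda_J-v^*,\qquad \xi=\sum_i\lambda_i\big(\nabla h_i(y)-a_i-\nabla^2h_i(y)e\big),$$

where $\|w\|\le2\Theta^2\Delta$ and $\|\xi\|\le\Theta^2t$. Thus $Pd-e=P\xi+Pw-PQe$.

Consider any splitting $e=e'+e''$. We have $PQe'=e'-PBe'$ and $\|B\|\le1+\Theta^2$. We also have $P^2\preceq P\preceq(I+Q)^{-1}$, so that $\|PQe''\|^2\le e''^TQe''$. Therefore

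$$\|Pd-e\|\le\Theta^2t+2\Theta^2\|e'\|+(e''^TQe'')^{1/2}+\|Pw\|.\tag{2.8}$$

If $Q\succeq\omega\tilde A_C^T\tilde A_C$ with $\omega>0$, the same matrix inequalities give $\|P\tilde A_C^T\|\le\omega^{-1/2}$. In that case every vector $\nu$ satisfies

$$\|Pw\|\le\|w-A_C^T\nu\|+(\Theta^2\Delta+\omega^{-1/2})\|\nu\|.\tag{2.9}$$

*The nearly active constraints.* For $i\in U$ we have $b_i\le-h_i(y)+\Theta\Delta\le2\Theta\Delta$, so $b_i<t$ by (2.7). Both $h_i(y)$ and $h_i(y^*)$ then lie in $[-Mt,0]$, and Taylor's formula gives $|\nabla h_i(y)^Te|\le2Mt$. For $i\in J$ we have $h_i(y)=0$, so $|a_i^Te-b_i|\le\Theta\Delta^2/2$. Consequently

$$\|\tilde A_Ue\|\le\Theta Mt,\qquad \|A_Je-b_J\|\le\Theta^2\Delta^2.\tag{2.10}$$

We claim that there is an orthogonal splitting $e=e'+e''$ such that

$$\|e'\|\le2\Theta^3t,\qquad\|A_Je''\|\le\Delta^2,\qquad\text{and that}\quad\|Pw\|\le7\Theta^3M^3t.\tag{2.11}$$

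*Proof of (2.11) without (A4).* Use the decomposition of $A_J$. Let $l$ be the number of singular values greater than $M^5\Delta$. By (2.7), the others are less than $t$. Let $V$ be the span of $g_1,\dots,g_l$, and let $e'$ be the projection of $e$ onto $V$. Then $\|A_Je''\|\le t\Delta\le\Delta^2$.

We have $e'=\sum_{j\le l}\sigma_j^{-1}(f_j^TA_Je)g_j$. By (2.10), this differs from the vector defining $\alpha_l$ by at most $\Theta^2\Delta^2/(M^5\Delta)=\Theta^2t$. Hence $\alpha_l\le\Delta+\Theta^2t$. By (2.7), $\alpha_l<t$, and so $\|e'\|\le2\Theta^2t$.

Let $w''$ be the projection of $w$ onto $V^\perp$. The projection of $A_J^T\lambda_J$ onto $V^\perp$ has norm at most $\Theta t$. Hence $\beta_l\le\|w\|+\Theta t\le M^5\Delta$. By (2.7), $\beta_l<t$, and so $\|w''\|\le2\Theta t$. Moreover, $w-w''=A_J^T\nu$ for some $\nu$ with $\|\nu\|\le\|w\|/(M^5\Delta)\le2\Theta^2/M^5$. Apply (2.9) with $C=J$ and $\omega^{-1/2}=M^2\Delta$ to obtain

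$$\|Pw\|\le2\Theta t+4\Theta^2M^2t\le M^3t.$$

*Proof of (2.11) under (A4).* Since $b_i<t<1/\Theta$ on $U$, assumption (A4) applies to $A_J$ and $A_U$. Let $e'$ be the projection of $e$ onto the row space of $A_J$. Then $A_Je''=0$, and (2.10) gives $\|e'\|\le\Theta\|A_Je\|\le2\Theta^3t$.

By convexity of the $h_i$ and the inequality $v^Te\ge0$,

$$\sum_i\lambda_i^*\,(-h_i(y))\le-(v^*)^Te\le(v-v^*)^Te\le\Delta^2.$$

For $i\notin U$ this gives $\lambda_i^*\le M^4\Delta$, and hence $\lambda_i^*<t$ by (2.7). Thus $w''=-\sum_{i\notin U}\lambda_i^*a_i$ has norm at most $\Theta^2t$. The vector $w-w''$ lies in the range of $A_U^T$ and has norm at most $3\Theta^2\Delta$. It therefore equals $A_U^T\nu$ with $\|\nu\|\le3\Theta^3\Delta$. Apply (2.9) with $C=U$ and $\omega^{-1/2}=M^{-2}\ge\Theta^2\Delta$ to obtain

$$\|Pw\|\le\Theta^2t+6\Theta^3M^3t\le7\Theta^3M^3t.$$

*Conclusion.* By (2.10) and (2.11), we have $\|\tilde A_Je''\|\le2\Theta^2\Delta^2$ and $\|\tilde A_Ue''\|\le\Theta Mt+2\Theta^5t\le2\Theta Mt$. Hence

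$$(e''^TQe'')^{1/2}\le\frac{\|\tilde A_Je''\|}{M^2\Delta}+M^2\|\tilde A_Ue''\|\le(2\Theta^2+2\Theta)M^3t\le\Theta^3M^3t.$$

The first two terms on the right of (2.8) add up to at most $Mt$. Thus $\|Pd-e\|\le9\Theta^3M^3t\le M^4t$. $\square$

**Remark 2.2.** The ordinary Jacobian of $\Pi$ cannot replace (2.4), even under the Slater condition. Take $F(y)=y+(0,1)$, $h_1(y)=y_1^2-y_2$ and $h_2(y)=h_1(y)+c\,e^{-1/y_1^2}\sin(1/y_1)$, with $c>0$ so small that $h_2$ is convex. Here $z^*=(0,-1)$. The points $y^j=((j\pi)^{-1},(j\pi)^{-2})$ are corners of $S$, and $\Pi$ is constant near $z^j=y^j+\frac12(\nabla h_1+\nabla h_2)(y^j)$. Yet $z^j\to z^*$ and $\|\Pi(z^j)-\Pi(z^*)\|/\|z^j-z^*\|\to1/3$.

The linear models of $H$ obtained from (2.4) may be singular. We therefore accumulate several of them, as in [5], and regularize as in the Levenberg–Marquardt method [23].

### Newton trial at $(z,K)$

Given $z$ with $r=\|H(z)\|>0$, put $z_0=z$.

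Do for $j=0,1,\dots,2n-1$:

Compute $P_j=P(z_j,Kr,K^{15})$ and

$$W_j=F'(\Pi(z_j))P_j+I-P_j,\qquad G_j=K^{-24}I+\sum_{i\le j}W_i^TW_i.$$

By solving a linear system with matrix $G_j$, find the minimizer $z_{j+1}$ of

$$\psi_j(x)=\sum_{i\le j}\|H(z_i)+W_i(x-z_i)\|^2+K^{-24}\|x-z\|^2.$$

If $\|z_{j+1}-z\|>Kr$, stop with *failure*. Otherwise, if $\|H(z_{j+1})\|\le K^{-4}r$, stop with *success* and return $z_{j+1}$.

If the loop ends without success, report *failure*.

One pass through the loop is called a *Newton step*.

**Theorem 2.2** *Suppose that (A1) and (A2) hold, $K\ge\Theta^4$, $0<r=\|H(z)\|\le1$ and $\mathbb B(z,Kr)\subseteq\Omega$. Let $z^*\in Z^*$ satisfy $\|z-z^*\|\le Kr/2$, and let $\Gamma$ be its set from Theorem 2.1. If*

$$\Gamma\cap[K^{-74}r,\ K^{76}r]=\emptyset,$$

*then the Newton trial at $(z,K)$ succeeds.*

**Proof.** Theorem 2.1 applies with $\Delta=Kr$ and $M=K^{15}$, and its proof shows that $\Delta<M^{-5}$. Suppose that $z_i\in\Omega$ and $\|z_i-z^*\|\le\Delta$. Put $e=\Pi(z_i)-\Pi(z^*)$. The vector $H(z_i)-W_i(z_i-z^*)$ equals

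$$\big(F'(\Pi(z_i))-I\big)\big(e-P_i(z_i-z^*)\big)$$

plus a Taylor remainder of $F$ of norm at most $\Theta\Delta^2/2\le\Theta\Delta/M$. Hence

$$\|H(z_i)-W_i(z_i-z^*)\|\le3\Theta\Delta/M\le K^{-13}r.\tag{2.12}$$

Assume that this holds for $i\le j$, and put $u=z_{j+1}-z^*$. As $z_{j+1}$ minimizes the quadratic $\psi_j$,

$$\psi_j(z_{j+1})+u^TG_ju=\psi_j(z^*)\le2nK^{-26}r^2+\tfrac14K^{-22}r^2\le\tfrac12K^{-22}r^2.\tag{2.13}$$

It follows that $\|z_{j+1}-z\|\le Kr$ and $\|u\|\le\Delta$. By induction, the distance test never causes failure and (2.12) holds at every point generated.

Suppose that $\|H(z_{j+1})\|>K^{-4}r$ for all $j<2n$. Define $W_{2n}$ and $G_{2n}$ by the same formulas as before. By (2.12), $\|W_{j+1}u\|\ge K^{-4}r/2$. Together with (2.13), this gives

$$\frac{\det G_{j+1}}{\det G_j}\ge1+\frac{\|W_{j+1}u\|^2}{u^TG_ju}\ge K^{13}.$$

Thus $\det G_{2n}\ge K^{26n}K^{-24n}=K^{2n}$. But $\|W_i\|\le2L$, so $\|G_{2n}\|\le1+4(2n+1)L^2<K^2$. This is a contradiction. $\square$

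The determinant argument is the usual one from online least squares; see [1].

## 3. A hybrid Newton method with a uniform bound

Call $\mathbb B(z,\rho)$ *admissible* if it lies in $\Omega$ and $S\cap\mathbb B(\Pi(z),\rho)\subseteq X$. Since $\Pi$ is nonexpansive, a ball contained in an admissible ball is admissible.

A *halving step* is any procedure with the following property. Given $z$ with $r=\|H(z)\|>0$ and $\mathbb B(z,\Theta^3r)$ admissible, it returns $z'$ such that

$$\|H(z')\|\le r/2,\qquad\|z'-z\|\le\Theta^3r.\tag{3.1}$$

Under (A1) and (A3), such a procedure always exists. Search the points of the mesh $z+\frac{r}{2L\sqrt n}\mathbb Z^n$ that lie in $\mathbb B(z,2\kappa r)$. There are at most $(9L\kappa\sqrt n)^n$ of them. By (A3), one is within $r/(4L)$ of a zero of $H$, and by (2.3) it satisfies (3.1). Section 4 gives a cheaper procedure for pseudomonotone mappings.

The exceptional scales are unknown. The method squares $K$ after a success and takes its square root after a failure, a rule used for real root refinement by Abbott [2].

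### Hybrid Newton method

Step 0. Given $z^0$ and $\Theta$, put $K_0=\Theta^4$ and $K_{p+1}=K_p^2$ for $p\ge0$. Set $k:=0$ and $p:=0$.

Step 1. Put $r_k=\|H(z^k)\|$. If $r_k=0$, stop.

Step 2. Run the Newton trial at $(z^k,K_p)$. If it succeeds, let $z^{k+1}$ be the point returned, set $p:=p+1$ and $k:=k+1$, and go to Step 1.

Step 3. If $p\ge1$, set $p:=p-1$ and go to Step 2.

Step 4. Starting at $z^k$, apply halving steps until the residual is at most $K_0^{-4}r_k$. Call the result $z^{k+1}$, set $k:=k+1$, and go to Step 1.

We call $p$ the *level*.

**Theorem 3.1** *Suppose that (A1)–(A3) hold, $r_0\le1$, and $\mathbb B(z^0,2\Theta^4r_0)$ is admissible. Then the hybrid Newton method is well defined. It either stops at a zero of $H$ or converges $Q$-superlinearly to one. With $N$ as in (2.2):*

*(i) for every $\varepsilon\in(0,1/4]$, an iterate with $r_k\le\varepsilon$ is reached after at most $306\,nN\log\log(1/\varepsilon)$ Newton steps;*

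*(ii) the entire run contains at most $650\,N\log\Theta$ halving steps.*

**Proof.** *Convergence.* Let $p_k$ be the level at which $z^{k+1}$ is produced, with $p_k=0$ in Step 4. By (3.1), Step 4 takes place inside the ball about $z^k$ of radius $2\Theta^3r_k\le K_0r_k/4$. In all cases,

$$\|z^{k+1}-z^k\|\le K_{p_k}r_k,\qquad r_{k+1}\le K_{p_k}^{-4}r_k.\tag{3.2}$$

Every level $p$ used at $z^{k+1}$ satisfies $p\le p_k+1$, so that $K_pr_{k+1}\le K_{p_k}^{-2}r_k$. Summing gives

$$\sum_{j>k}\|z^{j+1}-z^j\|\le\sum_{j\ge k}K_{p_j}^{-2}r_j\le2K_{p_k}^{-2}r_k.\tag{3.3}$$

Apply these estimates inductively, starting from $p_0=0$. They show that every ball $\mathbb B(z^k,K_pr_k)$ used by the method lies in $\mathbb B(z^0,(K_0+2)r_0)$, and hence is admissible. So the method is well defined, and $z^k$ tends to a zero $z^*$ of $H$. If the method stops, let $z^*$ be the last iterate. Let $\Gamma$ be the set that Theorem 2.1 associates with $z^*$.

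*Location of the failures.* Suppose that the trial at $(z^k,K_p)$ fails. Then $z^{k+1}$ comes from a trial at a lower level or from Step 4. In either case $\|z^{k+1}-z^k\|\le K_pr_k/4$. With (3.3), this gives

$$\|z^k-z^*\|\le K_pr_k/4+r_k\le K_pr_k/2.$$

Theorem 2.2 therefore shows that

$$r_k\in[K_p^{-76}s,\ K_p^{74}s]\quad\text{for some }s\in\Gamma.\tag{3.4}$$

*Number of failures.* Between two failures at a level $p\ge1$ there is a success at level $p-1$. It divides the residual by at least $K_{p-1}^4=K_p^2$. Each interval in (3.4) has endpoint ratio $K_p^{150}$, so it accounts for at most $76$ failures at level $p$. After a failure at level $0$, Step 4 divides the residual by at least $K_0^4$. Each interval thus accounts for at most $38$ failures at level $0$.

Hence every level fails at most $76N$ times, and Step 4 is executed at most $38N$ times. One execution needs at most $\lceil16\log\Theta\rceil\le17\log\Theta$ halving steps. This proves (ii).

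Put $\ell=\log\log(1/\varepsilon)\ge1$. If a level $p\ge1$ is used at $z^k$, then $p_{k-1}\ge p-1$, and so

$$r_k\le K_{p-1}^{-4}=\Theta^{-2^{p+3}}.$$

While $r_k>\varepsilon$, this forces $p+3<\ell$. Thus at most $\ell$ levels are used before the residual reaches $\varepsilon$, and the level counter stays at most $\ell$. There are at most $76N\ell$ failures in this period. A success raises the level by one and a failure lowers it by at most one, so there are at most $76N\ell+\ell$ successes. Each of these at most $153N\ell$ trials has at most $2n$ Newton steps. This proves (i).

*Rate.* If the run is infinite, then $p_k\to\infty$, because every level fails only finitely often. By (3.3) and (2.3),

$$\|z^{k+1}-z^*\|\le4LK_{p_k}^{-2}\|z^k-z^*\|=o(\|z^k-z^*\|).\qquad\square$$

**Remark 3.1.** The local quadratic rate of [9] can be retained. After a successful trial, take the Newton point of [9, Section 4] instead, whenever it exists, lies in $\mathbb B(z^k,K_pr_k)$ and has a smaller residual. This costs one more linear system. The proof is unchanged, since (3.2) still holds. If the CRCQ and the nonsingularity condition of [9] hold at $z^*$, that point is at distance $O(r_k)$ from $z^k$ and has residual $O(r_k^2)$. Since $p_k\to\infty$, we get $r_{k+1}=O(r_k^2)$. As $r_k$ is then comparable to $\|z^k-z^*\|$, the convergence is $Q$-quadratic.

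**Remark 3.2.** Lipschitz continuity of $F'$ and the $\nabla^2h_i$ was used only to bound $\xi$ and the Taylor remainder in (2.12). If these derivatives are merely continuous, the two bounds still hold for each fixed $K$ once $r$ is small. Every level then fails finitely often. So $Q$-superlinear convergence persists, although (i) and (ii) are no longer asserted.

## 4. A global method under a pseudomonotonicity condition

Following [9], we call $F$ *pseudomonotone at* $x^\circ\in S^*$ if $F(x)^T(x-x^\circ)\ge0$ for all $x\in S$. A monotone mapping has this property at every solution. We use the extragradient iteration [12]. For $x_0\in S$ and $\gamma=1/(2L)$, put

$$\bar x_j=\Pi(x_j-\gamma F(x_j)),\qquad x_{j+1}=\Pi(x_j-\gamma F(\bar x_j)),\qquad \zeta_j=\bar x_j+\gamma^{-1}(x_j-\bar x_j)-F(x_j).\tag{4.1}$$

The following estimates are standard. We include the proof to fix the constants.

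**Lemma 4.1** *Let $F$ be pseudomonotone at $x^\circ\in S^*$, let $\|x_0-x^\circ\|\le D$, and let $F$ be Lipschitz continuous with constant $L$ on $S\cap\mathbb B(x^\circ,2D)$. Then*

$$\Pi(\zeta_j)=\bar x_j,\qquad\|\bar x_j-x^\circ\|\le\tfrac32D,\qquad\|H(\zeta_j)\|\le3L\|x_j-\bar x_j\|.$$

*For every solution $x'$ at which $F$ is pseudomonotone,*

$$\|x_{j+1}-x'\|^2\le\|x_j-x'\|^2-\tfrac34\|x_j-\bar x_j\|^2.\tag{4.2}$$

*In particular, $\sum_j\|H(\zeta_j)\|^2\le12L^2D^2$.*

**Proof.** Assume inductively that $\|x_j-x^\circ\|\le D$. Since $x^\circ=\Pi(x^\circ-\gamma F(x^\circ))$, we have $\|\bar x_j-x^\circ\|\le\frac32D$. The vector $\zeta_j-\bar x_j$ is normal to $S$ at $\bar x_j$. Hence $\Pi(\zeta_j)=\bar x_j$ and

$$H(\zeta_j)=F(\bar x_j)-F(x_j)+2L(x_j-\bar x_j),$$

which gives the bound on $H(\zeta_j)$.

The projection inequalities for $x_{j+1}$ and $\bar x_j$, together with $F(\bar x_j)^T(x'-\bar x_j)\le0$, give

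$$\begin{aligned}\|x_{j+1}-x'\|^2&\le\|x_j-x'\|^2-\|x_j-x_{j+1}\|^2+2\gamma F(\bar x_j)^T(x'-x_{j+1})\\&\le\|x_j-x'\|^2-\|x_j-\bar x_j\|^2-\|\bar x_j-x_{j+1}\|^2+2\gamma(F(x_j)-F(\bar x_j))^T(x_{j+1}-\bar x_j).\end{aligned}$$

The last term is at most $\frac14\|x_j-\bar x_j\|^2+\|\bar x_j-x_{j+1}\|^2$. This proves (4.2). Taking $x'=x^\circ$ completes the induction, and summation gives the last assertion. $\square$

If (A1) and (A3) hold and $F$ is pseudomonotone at every solution, then (4.1) provides a halving step. Let $z$ and $r$ be as in (3.1), and choose $z^\circ\in Z^*$ with $\|z-z^\circ\|\le\kappa r$. Lemma 4.1 applies with $x_0=\Pi(z)$, $x^\circ=\Pi(z^\circ)$ and $D=\kappa r$. One of the first $\lceil48L^2\kappa^2\rceil$ points $\zeta_j$ therefore has $\|H(\zeta_j)\|\le r/2$. Since $\zeta_j=H(\zeta_j)+\bar x_j-F(\bar x_j)$ and $z^\circ=x^\circ-F(x^\circ)$, this point satisfies

$$\|\zeta_j-z\|\le r/2+3L\kappa r+\kappa r\le\Theta^3r.$$

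We call this the *extragradient halving step*.

### Global Newton method

Step 0. Choose $x_0\in S$.

Step 1. Run (4.1) until $\|H(\zeta_j)\|\le\Theta^{-6}$.

Step 2. Run the hybrid Newton method from $z^0=\zeta_j$.

The method evaluates $F$ and all derivatives only at points of $S$.

**Theorem 4.2** *Let $F$ be pseudomonotone at $x^\circ\in S^*$, and let $\|x_0-x^\circ\|\le D\le\Theta$. Suppose that (A1)–(A3) hold with*

$$X=S\cap\mathbb B(x^\circ,2D+1),\qquad\Omega=\{z\mid\Pi(z)\in X,\ \|H(z)\|\le1\}.$$

*Then Step 1 ends within $12L^2D^2\Theta^{12}+1$ iterations, and all conclusions of Theorem 3.1 hold for Step 2.*

*Suppose further that $F$ is pseudomonotone at every solution and that extragradient halving steps are used. Then a point with $\|H(z)\|\le\varepsilon\le1/4$ is found with*

$$O\big(nN\log\log(1/\varepsilon)\big)\ \text{Newton steps}\quad\text{and}\quad O\big(L^2D^2+NL^2\kappa^2\log\Theta\big)\ \text{extragradient iterations}.$$

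*The implied constants are absolute.*

**Proof.** The bound for Step 1 follows from the last assertion of Lemma 4.1. At its end, $\|\Pi(z^0)-x^\circ\|\le\frac32D$, and $\rho=2\Theta^4r_0$ is at most $2\Theta^{-2}$. Hence $S\cap\mathbb B(\Pi(z^0),\rho)\subseteq X$. By (2.3), $\|H\|\le r_0+2L\rho\le1$ on $\mathbb B(z^0,\rho)$. This ball is therefore admissible, and Theorem 3.1 applies.

For the second part, Theorem 3.1(ii) shows that the halving steps use $O(NL^2\kappa^2\log\Theta)$ iterations. It remains to sharpen the bound for Step 1, which we do by the usual error bound argument [20]. Put $\delta_j=\operatorname{dist}(x_j,S^*)$. By (4.2), this sequence is nonincreasing, and $\delta_0\le\Theta$.

At most $12L^2D^2$ indices have $\|H(\zeta_j)\|>1$. For every other index, $\zeta_j\in\Omega$, and (A3) gives

$$\delta_j\le\|x_j-\bar x_j\|+\kappa\|H(\zeta_j)\|\le4L\kappa\|x_j-\bar x_j\|.$$

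For these indices (4.2) yields $\delta_{j+1}^2\le\big(1-\frac1{22L^2\kappa^2}\big)\delta_j^2$. As long as Step 1 has not ended, (4.2) also gives

$$\delta_j^2\ge\|H(\zeta_j)\|^2/(12L^2)\ge\Theta^{-16}.$$

So there are $O(L^2\kappa^2\log\Theta)$ such indices. $\square$

For strongly monotone mappings the error bound is automatic, and the factor $n$ can be removed.

**Corollary 4.3** *Suppose that $u^TF'(x)u\ge\mu\|u\|^2$ for all $x\in S$ and $u\in\mathbb R^n$, where $\mu>0$. Let $x^\circ$ be the unique solution, and take $D$, $X$ and $\Omega$ as in Theorem 4.2. Assume (A1), (A2) and $\kappa:=1+(1+L)/\mu\le\Theta$. Then the second part of Theorem 4.2 applies. If every trial is cut off after one Newton step, then $153\,N\log\log(1/\varepsilon)$ Newton steps suffice.*

**Proof.** Let $G$ be a matrix with $\|G\|\le L$ and $u^TGu\ge\mu\|u\|^2$ for all $u$. Suppose that $e^Tf\ge0$, and put $g=Ge+f$. Then $\|e\|\le\|g\|/\mu$ and $\|f\|\le(1+L/\mu)\|g\|$, so $\|e+f\|\le\kappa\|g\|$.

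First take $e=\Pi(z)-x^\circ$ and $f=z-\Pi(z)+F(x^\circ)$, with $G$ the mean of $F'$ over the segment from $x^\circ$ to $\Pi(z)$. Then $g=H(z)$, and we obtain (A3).

Next take $e=P_0u$, $f=(I-P_0)u$ and $G=F'(\Pi(z_0))$. This gives $\|W_0^{-1}\|\le\kappa$. Under the hypotheses of Theorem 2.2, (2.13) now yields $\|z_1-z^*\|\le\kappa K^{-11}r$. Hence $\|H(z_1)\|\le2L\kappa K^{-11}r\le K^{-4}r$. Thus Theorem 2.2 holds for trials of one step, and the proof of Theorem 3.1 bounds the number of trials by $153N\log\log(1/\varepsilon)$. $\square$

For a nonlinear complementarity problem, $S=\mathbb R^n_+$, the projection is explicit and (A4) always holds. In the monotone case, under (A1)–(A3), Theorem 4.2 then gives $O(n^2\log\log(1/\varepsilon))$ Newton steps and a number of extragradient iterations that does not depend on $\varepsilon$.

The results have several limits. They assume exact arithmetic and count a projection with its multiplier as one operation. The exponents in the method were chosen to shorten the proofs, and we make no claim about numerical performance. Theorem 4.2 needs the error bound on all of $\Omega$, whereas the asymptotic statement in [9, Theorem 4.2] needs regularity only at one accumulation point. Finally, we do not know whether a bound polynomial in $m$ and $n$ holds without (A4).
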